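\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title[A Lagrangian proof of the small-time obstruction for KdV]{A Lagrangian proof of the obstruction to small-time local null controllability of the Korteweg--de Vries equation at critical lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Korteweg--de Vries (KdV) equation on an interval of critical length, with zero Dirichlet conditions and a Neumann control at the right end. We give a short proof that some arbitrarily small smooth states cannot be steered to zero in small time by controls that are small in $L^2$. This contains the obstructions proved by Nguyen for controls that are small in $H^{1/2}$ or $H^{7/6}$. The $L^2$ version was first obtained by Zhuo and Liu by means of the Lax pair. Our proof follows the flow of one third of the solution. In these coordinates KdV becomes the Harry Dym equation, and integration by parts gives an exact identity whose only boundary term has a sign.
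\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The subject of this paper is the local null controllability, in a short time $T>0$, of the system
\begin{equation}\label{sys}
\left\{
\begin{array}{cl}
y_t + y_x + y_{xxx} + y y_x = 0 & \mbox{ in } (0,T)\times(0,L),\\[4pt]
y(\cdot,0) = y(\cdot,L) = 0, \quad y_x(\cdot,L) = u & \mbox{ in } (0,T),\\[4pt]
y(0,\cdot) = y_0 & \mbox{ in } (0,L).
\end{array}\right.
\end{equation}
The initial state $y_0\in L^2(0,L)$ and the control $u\in L^2(0,T)$ are real, and solutions are taken in
\[
X_T = C\big([0,T];L^2(0,L)\big)\cap L^2\big((0,T);H^1(0,L)\big).
\]

The equation goes back to the theory of long water waves \cite{KdV}, and its control theory is surveyed in \cite{Cerpa14}. Rosier \cite{Rosier97} showed that \eqref{sys} is locally controllable around $0$ in any time unless $L$ is \emph{critical}, that is,
\begin{equation}\label{def-L}
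L = 2\pi\sqrt{\frac{k^2+kl+l^2}{3}} \quad\mbox{ for some } k,l\in\N_*.
\end{equation}
At such a length the linearized system misses a nonzero finite-dimensional space $\cM$. One has $\dim \cM\ge 2$ exactly when \eqref{def-L} holds for a pair with $k\neq l$. Coron and Cr\'epeau \cite{CC04} proposed to reach $\cM$ through a power series expansion of the solution. This method led to the large-time controllability results of Cerpa \cite{Cerpa07} and of Cerpa and Cr\'epeau \cite{CC09}.

\subsection{Statement of the main result and ideas of the proof}

The first obstruction in small time is due to Coron, Koenig, and Nguyen \cite{CKN24}, for $2k+l\notin 3\N_*$ and controls small in $H^1$. Niu and Xiang \cite{NX25} addressed the case $2k+l\in3\N_*$, $k\ne l$, with controls small in $H^{4/3}$. Nguyen \cite[Theorems 1.1 and 1.2]{Ng25} treated these two cases with controls small in $H^{1/2}$ and in $H^{7/6}$, respectively. Zhuo and Liu \cite{ZL26} then covered all critical lengths with controls small in $L^2$.

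We give a simpler proof of this obstruction, in the following form. Throughout the paper, $\|\cdot\|$ is the norm of $L^2(0,L)$.

\begin{theorem}\label{thm-main}
Let $L$ be a critical length. There exist $T_0,\eps_0,C>0$ and a nonzero real function $\Phi\in C^\infty([0,L])\cap H^2_0(0,L)$ with the following property. If $0<T\le T_0$, $\|y_0\|<\eps_0$, and $\|u\|_{L^2(0,T)}<\eps_0$, then the solution $y\in X_T$ of \eqref{sys} satisfies
\begin{equation}\label{main-ineq}
\int_0^L y_0\,\Phi\,dx \le C\Big(\|y_0\|^2+\|y(T,\cdot)\|\Big).
\end{equation}
In particular, if $y_0=\eps\Phi$ with $0<\eps<\min\{\eps_0/\|\Phi\|,\,1/(2C)\}$, then for all such $T$ and $u$,
\begin{equation}\label{main-lower}
\|y(T,\cdot)\|\ge \frac{\|\Phi\|^2}{2C}\,\eps>0.
\end{equation}
\end{theorem}

The norms of $H^{1/2}(0,T_0)$ and $H^{7/6}(0,T_0)$ dominate the norm of $L^2(0,T_0)$. Hence \eqref{main-lower} contains both \cite[Theorem 1.1]{Ng25} and \cite[Theorem 1.2]{Ng25}, for all pairs $(k,l)$ and without any compatibility condition.

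\begin{remark}
When $k=l$, that is $L\in2\pi\N_*$, the obstruction was discovered in \cite[Theorem 1.1]{ZL26}, where it is shown to hold in every time. It contradicts the controllability asserted for these lengths in \cite{CC04,CC09}; the source of the discrepancy is discussed in \cite[Section 3.2]{ZL26}. The upper bound on the controllable time in \cite[Theorem 1.3]{Ng25} is a separate statement, which we do not address. By \cite[Theorem 1.1]{ZL26}, lengths in $2\pi\N_*$ have to be excluded from it.
\end{remark}

Here is the idea of the proof. Suppose that $y(T,\cdot)=0$, and let $\xi(t,s)=s+w(t,s)$ be the flow of the vector field $y/3$, equal to the identity at time $T$. The Dirichlet conditions say that this flow preserves $[0,L]$. Its Jacobian $J=\xi_s$ and the reciprocal $h=1/J$ solve the Harry Dym equation
\[
(J^2)_t = 2(h_s+h_{sss}).
\]
This equation has two useful features. First, its right-hand side is linear in $h$, so all derivatives can be moved onto a test function. Second, at the endpoints the flux $2(h-1+h_{ss})$ equals $\big(h_s^2+(h-1)^2\big)/h$, which is nonnegative whatever the control is. We test the equation with a primitive of one of Rosier's modes. What remains is a nonnegative boundary term and the integral of $w_s^2$ against an explicit weight. A multiplier of Kato's type \cite{Kato83} replaces this weight by its mean value, which is positive. When $k\neq l$, this proves \eqref{main-ineq} by one argument for both classes of $2k+l$ modulo $3$.

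The change of variables is classical. Identity \eqref{momentum} below is the conservation of momentum for KdV viewed as an Euler equation on the Virasoro group \cite{OK87}; see also \cite{Michor06}. For the passage between KdV and the Harry Dym equation, see for instance \cite[Section II]{LPT10}. Our contribution is the use of these coordinates, together with the sign of the flux, in the control problem.

\subsection{Related results}

The proofs in \cite{CKN24,NX25,Ng25} describe the controls that steer the linearized system from $0$ to $0$ by the Paley--Wiener theorem. They then expand a Fourier multiplier at high frequency and compare the solution with its power series in negative Sobolev norms. None of these steps is needed here. The underlying principle, that a coercive quadratic term forces a drift in one direction, is developed for other systems in \cite{Marbach18,BM18}.

The closest work is \cite[Sections 4 and 5]{ZL26}, and our proof has the same general plan. One attaches to $y$ an auxiliary function normalized at time $T$, pairs it with a weight built from a mode with nonnegative integral, and adds a weighted $L^2$ term for a primitive. Zhuo and Liu work in the variable $x$ with a solution $f$ of the overdetermined Lax system at zero energy. Their conservation laws contain the gradient term $(f_x/f)^2$, whose leading contribution is cancelled by a cubic corrector. Their computation also produces boundary terms of the wrong sign, which are recovered in a further step, and their comparison at time $0$ needs a second sign argument. In the present proof the auxiliary function is just the flow of $y/3$. There is no gradient term to cancel, no cubic corrector, and no boundary trace to estimate, and the comparison at time $0$ is a first-order Taylor expansion. In exchange we use two standard facts, Ehrling's inequality and the symmetry $(t,x)\mapsto(T-t,L-x)$. For $k=l$ we use the observation of \cite{ZL26} that $1/4$ remains a Dirichlet eigenvalue of $-\partial_x^2-y/6$, and we rederive it from the flow.

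\subsection{Organization of the paper}

Section \ref{sect-flow} introduces the flow and its estimates. Section \ref{sect-dir} proves \eqref{main-ineq} for smooth solutions that vanish at time $T$. Theorem \ref{thm-main} is deduced in Section \ref{sect-proof}, where the only results quoted are the standard well-posedness properties of \eqref{sys}. The appendix recalls Ehrling's inequality. The constants $C$, and those implied by $O(\cdot)$, depend only on $L$ unless otherwise stated.

\section{Properties of trajectories that vanish at time \texorpdfstring{$T$}{T}}\label{sect-flow}

\begin{definition}
A \emph{null trajectory} on $[0,T]$ is a real function $y\in C^\infty([0,T]\times[0,L])$ such that
\[
y_t+y_x+y_{xxx}+yy_x=0,\qquad y(\cdot,0)=y(\cdot,L)=0,\qquad y(T,\cdot)=0 .
\]
\end{definition}

Given a null trajectory $y$, define $\xi$ on $[0,T]\times[0,L]$ by
\[
\xi_t(t,s)=\tfrac13\, y\big(t,\xi(t,s)\big),\qquad \xi(T,s)=s .
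\]
Since $y$ vanishes at $x=0$ and $x=L$, each $\xi(t,\cdot)$ is a smooth increasing diffeomorphism of $[0,L]$. Put
\[
w=\xi-s,\qquad J=\xi_s=1+w_s,\qquad h=1/J,\qquad \rho=\sqrt h .
\]
The function $w$ vanishes for $t=T$, for $s=0$, and for $s=L$. In particular,
\begin{equation}\label{poincare}
\int_0^L w_s\,ds=0\quad\mbox{ and }\quad \|w\|_{L^\infty(0,L)}\le \sqrt L\,\|w_s\| .
\end{equation}

The following identities require no smallness.

\begin{lemma}\label{lem-id}
For every null trajectory,
\begin{align}
4\rho_{ss}+\rho&=(1+2w_t)\,\rho^{-3} &&\mbox{in } [0,T]\times[0,L],\label{eq-rho}\\
(J^2)_t&=2(h_s+h_{sss}) &&\mbox{in } [0,T]\times[0,L],\label{eq-HD}\\
2(h-1+h_{ss})&=\frac{h_s^2+(h-1)^2}{h} &&\mbox{for } s\in\{0,L\}.\label{eq-flux}
\end{align}
\end{lemma}

\begin{proof}
Let $v=y/3$, so that $v_t+v_x+v_{xxx}+3vv_x=0$. Below, $v$ and its derivatives are evaluated at $(t,\xi(t,s))$. The function $\ell=\log J$ satisfies
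\[
\ell_t=v_x,\qquad \ell_{st}=Jv_{xx},\qquad \ell_{sst}=J^2v_{xxx}+J\ell_sv_{xx}.
\]
Since $w_t=v$, it follows that
\[
\big(\ell_{ss}-\tfrac12\ell_s^2\big)_t=J^2v_{xxx}\quad\mbox{ and }\quad
\big((\tfrac12+w_t)J^2\big)_t=J^2\,(v_t+v_x+3vv_x).
\]
The two right-hand sides add up to zero. At $t=T$ we have $J=1$ and $w_t=0$. Therefore
\begin{equation}\label{momentum}
(\tfrac12+w_t)J^2+\ell_{ss}-\tfrac12\ell_s^2=\tfrac12 .
\end{equation}
As $\rho=e^{-\ell/2}$, we have $\ell_{ss}-\frac12\ell_s^2=-2\rho_{ss}/\rho$, and \eqref{momentum} becomes \eqref{eq-rho}. In terms of $h=\rho^2$, it reads
\[
w_t=hh_{ss}-\tfrac12h_s^2+\tfrac12(h^2-1).
\]
Differentiating in $s$ gives $J_t=h(h_s+h_{sss})$, which is \eqref{eq-HD}. At the endpoints $w_t=0$, so $2h_{ss}=(h_s^2+1-h^2)/h$ there, which is \eqref{eq-flux}.
\end{proof}

For the estimates we isolate the linear part of \eqref{eq-rho}. With $\sigma=2(1-\rho)$, that equation takes the form
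\begin{equation}\label{eq-sigma}
w_t+\sigma+\sigma_{ss}=R,\quad\mbox{ where }\quad R=(1-\rho^{-3})\,w_t+\tfrac12\big(4-3\rho-\rho^{-3}\big).
\end{equation}
The last bracket vanishes to second order at $\rho=1$, and $\rho=(1+w_s)^{-1/2}$. Hence, wherever $|w_s|\le1/2$,
\begin{equation}\label{taylor}
\sigma=w_s+O(w_s^2)\quad\mbox{ and }\quad |R|\le C|w_s|\big(|w_s|+|w_t|\big).
\end{equation}
We write $H^{-2}$ for the dual of $H^2_0(0,L)$, and we set
\[
\delta=\max_{0\le t\le T}\|y(t,\cdot)\|,\qquad D=\int_0^T\|w_s(t,\cdot)\|^2\,dt .
\]

\begin{lemma}\label{lem-est}
There is $\delta_1\in(0,1]$, depending only on $L$, such that every null trajectory with $T\le1$ and $\delta\le\delta_1$ satisfies, at each time $t\in[0,T]$,
\begin{gather}
\|w_s\|_{L^\infty}\le C\delta\le 1/2,\qquad \|w_t\|\le\|y\|,\label{est-small}\\
\|w\|_{H^{-2}}^2\le CTD,\qquad \|w_s\|^2\le C\big(TD+\|y\|^2\big).\label{est-low}
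\end{gather}
\end{lemma}

\begin{proof}
Let $[t_0,T]\subset[0,T]$ be the largest interval ending at $T$ on which $\|w_s\|_{L^\infty}\le1/2$. On this interval, the change of variable $x=\xi(t,s)$ gives $\|w_t\|\le\|y\|$, and hence $\|w\|\le\delta$. Using $\sigma_s=J^{-3/2}w_{ss}$, and then \eqref{eq-sigma} and \eqref{taylor}, we get
\[
\|w\|_{H^2}\le C\big(\|w_s\|+\|\sigma_s\|\big)\le C\big(\|w_s\|+\|\sigma\|+\|\sigma_{ss}\|\big)\le C\big(\|w_s\|+\|y\|\big).
\]
By Lemma \ref{lem-Ehrling} with $j=1$, this improves to
\begin{equation}\label{elliptic}
\|w\|_{H^2}\le C\big(\|w\|_{H^{-2}}+\|y\|\big).
\end{equation}
Thus $\|w_s\|_{L^\infty}\le C\delta\le 1/4$ on $[t_0,T]$ if $\delta_1$ is small. By continuity $t_0=0$, and \eqref{est-small} is proved.

Next, \eqref{eq-sigma}, \eqref{taylor}, and \eqref{est-small} give
\[
\|w_t\|_{H^{-2}}\le C\big(\|\sigma\|+\|R\|_{L^1}\big)\le C\|w_s\| .
\]
Integrating from $t$ to $T$ and using the Cauchy--Schwarz inequality, we obtain the first bound in \eqref{est-low}. The second then follows from \eqref{elliptic}.
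\end{proof}

\section{A forbidden direction in small time}\label{sect-dir}

Fix a pair $(k,l)$ satisfying \eqref{def-L}. In the three lemmas of this section we assume that $k\neq l$. We first select one of Rosier's modes.

\begin{lemma}\label{lem-mode}
There exist $T_1\in(0,1]$ and a smooth real solution $\Theta$ of
\[
\Theta_t+\Theta_s+\Theta_{sss}=0 \mbox{ in } [0,1]\times[0,L],\qquad \Theta=\Theta_s=0\mbox{ for } s\in\{0,L\},
\]
such that the functions $I(t)=\int_0^L\Theta(t,s)\,ds$ and $\gamma(t)=\Theta_{ss}(t,0)$ satisfy
\begin{equation}\label{signs}
I\ge0\quad\mbox{ and }\quad \gamma-3I/L\ge1\quad\mbox{ on } [0,T_1].
\end{equation}
Moreover, $\Theta(0,\cdot)=-(\Phi'+\Phi''')$ for a nonzero real function $\Phi\in C^\infty([0,L])\cap H_0^2(0,L)$.
\end{lemma}

\begin{proof}
Consider the three distinct numbers
\[
\eta_1=-\frac{2\pi i}{3L}(2k+l),\qquad \eta_2=\frac{2\pi i}{3L}(k-l),\qquad \eta_3=\frac{2\pi i}{3L}(k+2l).
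\]
Their sum is $0$, and $\eta_1\eta_2+\eta_2\eta_3+\eta_3\eta_1=1$ by \eqref{def-L}. They are therefore the roots of $\eta^3+\eta=ip$, where $ip=\eta_1\eta_2\eta_3$. The number $p$ is real, and it is nonzero because $k\ne l$. The differences of the $\eta_j$ are integer multiples of $2\pi i/L$, so the $e^{\eta_jL}$ have a common value $\omega$, with $|\omega|=1$.

Let $\varphi$ solve $\varphi'''+\varphi'=ip\varphi$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=1$. It is a combination of the $e^{\eta_js}$, so $\varphi(s+L)=\omega\varphi(s)$. Thus $\varphi(L)=\varphi'(L)=0$, and integrating the equation gives
\[
m:=\int_0^L\varphi\,ds=\frac{\omega-1}{ip}.
\]
For $c\in\mC$ with $\Re c=3$, set
\[
\Theta(t,s)=\Re\big(ce^{-ipt}\varphi(s)\big),\qquad \Phi=\Re(ic\varphi/p).
\]
Then $\gamma(0)=3$ and $\Phi'+\Phi'''=-\Theta(0,\cdot)\not\equiv0$. If $\omega=1$, then $I\equiv0$ and we take $c=3$. If $\omega\ne1$, then $\Im m=(1-\Re\omega)/p\ne0$, and we choose $\Im c$ so that $I(0)=\Re(cm)=L/3$. In both cases \eqref{signs} holds for small $T_1$ by continuity.
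\end{proof}

Our two weights are
\[
Z(t,s)=\int_0^s\Theta(t,r)\,dr\quad\mbox{ and }\quad g=Z+\Theta_s-\frac{s}{L}\,I .
\]
They satisfy
\begin{equation}\label{weights}
Z_t=\gamma-(\Theta+\Theta_{ss}),\qquad g_s=\Theta+\Theta_{ss}-I/L,\qquad g(\cdot,0)=g(\cdot,L)=0 .
\end{equation}

The next identity is the heart of the proof.

\begin{lemma}\label{lem-key}
For every null trajectory with $T\le 1$,
\[
\frac{d}{dt}\int_0^L(J^2-1)Z\,ds=\int_0^L\Big(\gamma-(1+2h)(\Theta+\Theta_{ss})\Big)w_s^2\,ds+I\,\frac{h_s^2+(h-1)^2}{h}\bigg|_{s=L}.
\]
\end{lemma}

\begin{proof}
We have $Z(\cdot,0)=0$, $Z(\cdot,L)=I$, and $Z_s=\Theta$, while $\Theta$ and $\Theta_s$ vanish at both endpoints. By \eqref{eq-HD} and integration by parts,
\[
\int_0^L(J^2)_tZ\,ds=2I\,(h-1+h_{ss})\big|_{s=L}-2\int_0^L(h-1)(\Theta+\Theta_{ss})\,ds .
\]
By \eqref{weights} and \eqref{poincare},
\[
\int_0^L(J^2-1)Z_t\,ds=\gamma\int_0^Lw_s^2\,ds-\int_0^L(J^2-1)(\Theta+\Theta_{ss})\,ds .
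\]
We add these two equalities. The lemma follows from \eqref{eq-flux} and the algebraic identity $J^2-1+2(h-1)=(1+2h)w_s^2$.
\end{proof}

The weight $g$ serves to replace $\Theta+\Theta_{ss}$ by its mean value $I/L$.

\begin{lemma}\label{lem-Kato}
For every null trajectory with $T\le1$ and $\delta\le\delta_1$,
\[
\frac{d}{dt}\int_0^Lgw^2\,ds=-3\int_0^Lg_sw_s^2\,ds+O\big(\delta\|w_s\|^2+\|w\|\,\|w_s\|\big).
\]
\end{lemma}

\begin{proof}
Multiply \eqref{eq-sigma} by $2gw$. This function vanishes to second order at both endpoints, so
\[
\frac{d}{dt}\int_0^Lgw^2\,ds=-2\int_0^L\sigma\,(2g_sw_s+gw_{ss})\,ds+\int_0^L\big(g_tw-2(g+g_{ss})\sigma\big)w\,ds+2\int_0^LgwR\,ds .
\]
By \eqref{poincare}, \eqref{taylor}, and \eqref{est-small}, the second term on the right is $O(\|w\|\,\|w_s\|)$, and the third is $O(\|w\|_{L^\infty}\|R\|_{L^1})=O(\delta\|w_s\|^2)$. For the first term, note that $\sigma w_{ss}=Q_s$, where
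\[
Q=2\big(\sqrt J-1\big)^2=\tfrac12w_s^2+O(|w_s|^3).
\]
That term therefore equals
\[
-2\int_0^Lg_s\,(2\sigma w_s-Q)\,ds=-3\int_0^Lg_sw_s^2\,ds+O\big(\delta\|w_s\|^2\big). \qedhere
\]
\end{proof}

We can now prove \eqref{main-ineq} for null trajectories. If $k\ne l$, let $\Phi$ be given by Lemma \ref{lem-mode}. If $k=l$, then $L=2\pi k$ and we let $\Phi(x)=1-\cos x$.

\begin{proposition}\label{pro-main}
There exist $T_0,\delta_0\in(0,1]$, depending only on $L$, such that for every null trajectory with $T\le T_0$ and $\delta\le\delta_0$, the state $y_0=y(0,\cdot)$ satisfies
\[
\int_0^Ly_0\,\Phi\,dx\le C\|y_0\|^2 .
\]
\end{proposition}

\begin{proof}
$\bullet$ \emph{Case 1: $k\ne l$.} Assume that $T\le T_1$ and $\delta\le\delta_1$, and set
\[
M(t)=\int_0^L\Big((J^2-1)Z-gw^2\Big)\,ds .
\]
The boundary term in Lemma \ref{lem-key} is nonnegative by \eqref{signs}, and $1+2h=3+O(\delta)$. Lemmas \ref{lem-key} and \ref{lem-Kato}, together with \eqref{weights}, thus give
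\[
M'\ge\big(\gamma-3I/L\big)\|w_s\|^2-C\delta\|w_s\|^2-C\|w\|\,\|w_s\| .
\]
By Lemma \ref{lem-Ehrling} with $j=0$, \eqref{poincare}, and Young's inequality,
\[
C\|w\|\,\|w_s\|\le\tfrac14\|w_s\|^2+C'\|w\|_{H^{-2}}^2 .
\]
If $\delta_0$ is small, we deduce from \eqref{signs} and \eqref{est-low} that $M'\ge\frac12\|w_s\|^2-CTD$. Since $M(T)=0$ and $T\le1$, it follows that
\begin{equation}\label{M-upper}
M(0)\le-\big(\tfrac12-CT\big)D .
\end{equation}

It remains to compute $M(0)$. In the rest of this case all functions are taken at $t=0$, and $A\simeq B$ means $|A-B|\le C(\|w_s\|^2+\|y_0\|^2)$. By Lemma \ref{lem-mode}, $Z+\Phi+\Phi''$ is constant in $s$. Using \eqref{poincare}, \eqref{taylor}, the boundary conditions on $\Phi$, \eqref{eq-sigma}, and \eqref{est-small}, we find
\begin{align*}
M(0)&\simeq2\int_0^Lw_sZ\,ds=-2\int_0^Lw_s(\Phi+\Phi'')\,ds\simeq-2\int_0^L\sigma(\Phi+\Phi'')\,ds\\
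&=-2\int_0^L(\sigma+\sigma_{ss})\Phi\,ds\simeq2\int_0^Lw_t\Phi\,ds .
\end{align*}
Since $|\Phi(\xi)J-\Phi|\le C(|w|+|w_s|)$, the change of variable $x=\xi(0,s)$ gives
\[
\int_0^Ly_0\Phi\,dx=3\int_0^Lw_t\,\Phi(\xi)J\,ds\simeq3\int_0^Lw_t\Phi\,ds\simeq\tfrac32M(0).
\]
Combining this with \eqref{M-upper} and the second bound in \eqref{est-low}, we obtain
\[
\int_0^Ly_0\Phi\,dx+\big(\tfrac34-CT\big)D\le C\|y_0\|^2 .
\]
It suffices to take $T_0\le T_1$ with $CT_0\le3/4$.

\medskip
\noindent$\bullet$ \emph{Case 2: $k=l$.} Take $T_0=\delta_0=1$. At $t=0$, define $\psi$ on $[0,L]$ by $\psi(\xi(0,s))=\zeta(s)/\rho(0,s)$, where $\zeta(s)=\sin(s/2)$. Since $\partial_x=\rho^2\partial_s$, we have $\psi'=\rho\zeta'-\rho_s\zeta$ and, by \eqref{eq-rho},
\[
\psi''=-\rho^2\big(\rho_{ss}+\tfrac14\rho\big)\zeta=-\big(\tfrac14+\tfrac16y_0\big)\psi .
\]
Moreover $\psi(0)=\psi(L)=0$ and $\psi'(0)>0$. After multiplying $\psi$ by a constant we may assume that $\psi'(0)=1/2$. Then
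\[
\psi(x)=\sin\frac x2-\frac13\int_0^x\sin\Big(\frac{x-r}2\Big)\,y_0(r)\psi(r)\,dr .
\]
Gronwall's lemma gives $|\psi(x)-\sin(x/2)|\le C\|y_0\|$ on $[0,L]$. Taking $x=L=2\pi k$ in the integral equation gives $\int_0^Ly_0(r)\psi(r)\sin(r/2)\,dr=0$. Since $\Phi(r)=2\sin^2(r/2)$, we conclude that $\big|\int_0^Ly_0\Phi\,dx\big|\le C\|y_0\|^2$.
\end{proof}

\section{Proof of Theorem \ref{thm-main}}\label{sect-proof}

We use two standard facts about \eqref{sys}. For the first, see \cite{BSZ03}, \cite[Section 4]{Rosier97}, or \cite[Appendix A]{CC04}; the uniformity in $T$ follows from the case $T=1$ by extending the control by zero. The second is the regularity theorem of \cite{BSZ03}, applied to data that satisfy the compatibility conditions of all orders.

\begin{itemize}
\item[(W1)] There are $r_0,C>0$, depending only on $L$, such that for $0<T\le1$ and $\|y_0\|^2+\|u\|^2_{L^2(0,T)}<r_0^2$, system \eqref{sys} has a unique solution $y\in X_T$. The map $(y_0,u)\mapsto y$ is $C$-Lipschitz from this ball into $C([0,T];L^2(0,L))$.
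\item[(W2)] If in addition $y_0\in C_c^\infty(0,L)$ and $u\in C_c^\infty(0,T)$, then $y\in C^\infty([0,T]\times[0,L])$.
\end{itemize}

For a smooth solution, multiplying the equation by $2y$ gives
\begin{equation}\label{energy}
\frac{d}{dt}\|y\|^2=y_x(t,L)^2-y_x(t,0)^2 .
\end{equation}
The equation and the Dirichlet conditions are also invariant under the reflection
\[
y\mapsto y^*,\qquad y^*(t,x)=y(T-t,L-x).
\]

\begin{proof}[Proof of Theorem \ref{thm-main}]
Take $\Phi$, $T_0$, and $\delta_0$ as in Proposition \ref{pro-main}, and let $\eps_0=\frac12\min\{r_0,\delta_0\}$. By (W1), both sides of \eqref{main-ineq} are continuous in $(y_0,u)$. By density and (W2), we may thus assume that $y$ is smooth.

The function $y^*$ solves \eqref{sys} with the initial state $y(T,L-\cdot)$ and the control $u^*(t)=-y_x(T-t,0)$. By \eqref{energy},
\[
\|y(T,\cdot)\|^2+\|u^*\|_{L^2(0,T)}^2=\|y_0\|^2+\|u\|_{L^2(0,T)}^2<2\eps_0^2 .
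\]
Choose $u_j\in C_c^\infty(0,T)$ converging to $u^*$ in $L^2(0,T)$, with $\|u_j\|_{L^2(0,T)}<2\eps_0$. Let $z_j$ be the solution of \eqref{sys} with the initial state $0$ and the control $u_j$. By (W2) and \eqref{energy}, $z_j^*$ is a null trajectory whose $L^2(0,L)$ norm stays below $\delta_0$. Proposition \ref{pro-main} shows that $a_j=z_j^*(0,\cdot)$ satisfies
\[
\int_0^La_j\Phi\,dx\le C\|a_j\|^2 .
\]
On the other hand, (W1) applied to $z_j$ and $y^*$ gives
\[
\|a_j-y_0\|=\|z_j(T,\cdot)-y^*(T,\cdot)\|\le C\big(\|y(T,\cdot)\|+\|u_j-u^*\|_{L^2(0,T)}\big).
\]
Since $\|a_j\|\le1$ and $\|y_0\|\le1$, these two inequalities imply
\[
\int_0^Ly_0\Phi\,dx\le C\big(\|y_0\|^2+\|y(T,\cdot)\|+\|u_j-u^*\|_{L^2(0,T)}\big).
\]
Letting $j\to\infty$ proves \eqref{main-ineq}. For $y_0=\eps\Phi$, this inequality reads $\eps(1-C\eps)\|\Phi\|^2\le C\|y(T,\cdot)\|$, and \eqref{main-lower} follows.
\end{proof}

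\appendix

\section{An interpolation inequality}

The following is a special case of Ehrling's lemma.

\begin{lemma}\label{lem-Ehrling}
Let $j\in\{0,1\}$ and $\kappa>0$. There is $C_\kappa>0$, depending only on $\kappa$ and $L$, such that
\[
\|f\|_{H^j(0,L)}\le\kappa\|f\|_{H^{j+1}(0,L)}+C_\kappa\|f\|_{H^{-2}}\quad\mbox{ for all } f\in H^{j+1}(0,L).
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence $(f_n)$ with $\|f_n\|_{H^j}=1$ that is bounded in $H^{j+1}$ and tends to $0$ in $H^{-2}$. By Rellich's theorem, a subsequence converges in $H^j$. Its limit has norm $1$ and vanishes as a distribution, which is impossible.
\end{proof}

\end{document}
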